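# Sketching Convolutional Neural Tangent Kernels in Input Sparsity Time with Near-Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zandieh, Han, Avron, Shoham, Kim and Shin sketch the depth-$L$ ReLU Neural Tangent Kernel (NTK) and its convolutional version (CNTK) with about $L^{11}/\varepsilon^{6.7}$ operations per pixel. We match their dimension, and the error bound their analysis establishes, in time $O(\mathrm{nnz}(x))+\widetilde O(L^4/\varepsilon^4)$ for an entire image of any size. They also state a relative error guarantee for the CNTK in a dimension independent of depth. We show that this is impossible. Up to logarithmic factors, the worst-case dimension is $L^{4/3}/\varepsilon^2$, and we attain it in input sparsity time. Finally, for circularly padded images whose patches have equal norms, we obtain relative error with both dimension and running time independent of depth. The fully-connected NTK is the one-pixel case of this last construction.

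## 1 Introduction

Gradient descent on a very wide network performs kernel regression with the NTK [2]. For convolutional networks with global average pooling, the corresponding kernel is the CNTK [3]. One entry of the CNTK costs order $P^2L$ operations for images with $P$ pixels. It is therefore natural to look for a fast random map $\Psi$ such that, for each pair of inputs,

$$\Pr\big[\,|\langle\Psi(y),\Psi(z)\rangle-\Theta(y,z)|\le\varepsilon\,\Theta(y,z)\,\big]\ge1-\delta. \tag{1}$$

The two main theorems of Zandieh et al. [1, Theorems 1 and 4] state (1) in dimension $O(\varepsilon^{-2}\log\frac1\delta)$. Up to logarithms, their running times are $L^{11}\varepsilon^{-6.7}+L^3\varepsilon^{-2}\mathrm{nnz}(x)$ for the NTK and $PL^{11}\varepsilon^{-6.7}$ for the CNTK.

The CNTK statement needs a correction. Its proof bounds the error by $\frac\varepsilon9(L-1)\nu(y)\nu(z)$, where $\nu$ is a pooled norm defined in Section 2. It then uses the inequality $\Theta(y,z)\ge\frac19(L-1)\nu(y)\nu(z)$. This inequality can fail when pixel norms vary, and we show that no algorithm satisfies the theorem as stated. We therefore treat both the additive guarantee and the relative guarantee (1).

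### 1.1 Overview of Our Contributions

- **Input sparsity time.** We separate the image size from the depth and the accuracy. After $O(\mathrm{nnz}(x))$ operations, the remaining work for the whole image is smaller than the bound of [1] for one pixel (Theorem 1).

- **The dimension needed for relative error.** Dimension $\widetilde O(L^{4/3}/\varepsilon^2)$ suffices with circular padding, and with zero padding when both image sides are at least $\sqrt L$ (Theorem 2). A lower bound that matches up to logarithms holds for arbitrary feature maps (Theorem 3).

- **No dependence on depth for balanced images.** With circular padding and equal patch norms, we achieve (1) in dimension $O(\varepsilon^{-2}\log\frac1\delta)$ and time about $P/\varepsilon^3$, for every depth (Theorem 4). This also improves [1, Theorem 1].

The table omits logarithmic factors.

| CNTK guarantee | Method | Dimension | Time |
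|---|---|---|---|
| error $\varepsilon L\nu(y)\nu(z)$ | [1] | $\varepsilon^{-2}$ | $PL^{11}\varepsilon^{-6.7}$ |
| error $\varepsilon L\nu(y)\nu(z)$ | Theorem 1 | $\varepsilon^{-2}$ | $\mathrm{nnz}(x)+\min\{PL^2\varepsilon^{-2},\,L^4\varepsilon^{-4}\}$ |
| relative | [1], run with $\varepsilon/L$ | $L^2\varepsilon^{-2}$ | $PL^{17.7}\varepsilon^{-6.7}$ |
| relative | Theorem 2 | $L^{4/3}\varepsilon^{-2}$ | $\mathrm{nnz}(x)+\min\{PL^{8/3}\varepsilon^{-2},\,L^6\varepsilon^{-4}\}$ |
| relative, balanced images | Theorem 4 | $\varepsilon^{-2}$ | $P\varepsilon^{-3}$ |

### 1.2 Related Works

The closest work is [1], which applies PolySketch [6] to Taylor expansions of the arc-cosine kernels [22]. Han et al. [4] extend that approach to other activations and still sketch every pixel. Woodruff and Zandieh [5] give data-dependent spectral approximations for a fully-connected NTK. We know of no published improvement of the ReLU CNTK bound in [1], and of no earlier depth-dependent lower bound on the dimension.

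Our layers follow the pattern of the random features in [1, Algorithm 2], with an added normalization and with Fastfood matrices [7]. The idea of analyzing Fastfood by the Brascamp–Lieb inequality is due to Mahabadi, Silwal and Wagner [8]. Lemma 1 is a multivariate form of their argument. For fully-connected networks, Hanin and Nica [10] identified depth over width as the scale of NTK fluctuations, and Buchanan, Gilboa and Wright [11] controlled angles and kernels by martingales.

Sampling monomials of a compositional kernel through a branching process comes from Daniely et al. [12]; see also [13]. Pennington et al. [14] use Gaussian kernels and Fourier features [15] to approximate high-degree polynomial kernels. Our pixel sampling is an instance of Maurey's empirical method, and our lower bound ends with the standard trace bound on rank [21].

### 1.3 Preliminaries: Fastfood and Fast JL Transforms

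**Notations.** We write $\oplus$ for concatenation and $\odot$ for the entrywise product. The constants $C,c>0$ depend only on the filter size $q$, and $\varepsilon,\delta\in(0,\frac12]$. The symbol $\widetilde O$ hides powers of $\log\frac L{\varepsilon\delta}$. Running times count real arithmetic operations for evaluating a map that has already been drawn. As in [1], CNTK running times treat $q$ and the number of channels as constants. Error and dimension bounds hold for any number of channels.

Let $H$ be the orthogonal $n\times n$ Hadamard matrix and $D$ a diagonal matrix of random signs. We use three standard facts.

- **(F1)** For fixed $v$, $\|HDv\|_\infty^2\le\frac2n\log\frac{2n}\delta\cdot\|v\|^2$ with probability at least $1-\delta$ [16].
- **(F2)** There is a random linear map from $\mathbb R^n$ to dimension $O(\beta^{-2}\log\frac1\delta)$, computable in time $(n+\beta^{-2})\,\mathrm{polylog}\frac n{\beta\delta}$, that preserves any fixed $\langle v,v'\rangle$ to within $\beta\|v\|\|v'\|$ with probability at least $1-\delta$ [16, 17].
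- **(F3)** Let $X$ be a random vector in a Hilbert space with $\|X\|\le M$ and $\mathbb E\|X\|^2\le\sigma^2$. With probability at least $1-\delta$, the average of $n$ independent copies is within $C\big(\sigma\sqrt{\log(2/\delta)/n}+M\log(2/\delta)/n\big)$ of $\mathbb EX$ [18].

A *Fastfood matrix* consists of the first $m\le n$ rows of $\sqrt n\,HGHD$, where $G$ is diagonal with independent standard Gaussian entries. It is applied in time $O(n\log n)$. The following lemma is proved in Appendix B.

**Lemma 1 (Fastfood).** *Let $W,W'$ be independent Fastfood matrices and let $U,U'\in\mathbb R^{n\times2}$ have orthonormal columns. Every row $X_i$ of $[WU,\,W'U']$ is standard Gaussian in $\mathbb R^4$. Suppose $|F(X)|\le M(1+\|X\|^2)$, $\Lambda\ge2\log n$ and $\zeta:=\Lambda/\sqrt m\le c$. Then $\Delta:=\frac1m\sum_iF(X_i)-\mathbb EF(X_1)$ satisfies*

$$\Pr[\,|\Delta|>CM\zeta\,]\le e^{-\Lambda},\qquad|\mathbb E[\Delta\mathbf 1_{\mathcal G}]|\le CM\zeta^2$$

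*for every event $\mathcal G$ of probability at least $1-4e^{-\Lambda}$.*

## 2 ReLU Convolutional Neural Tangent Kernel

An image assigns a vector $x_p\in\mathbb R^{d_3}$ to each of the $P=d_1d_2$ pixels $p$. For odd $q$, let $(Ag)(p)=q^{-2}\sum_ag(p+a)$, where $a$ ranges over the centered $q\times q$ square. Under *zero padding*, terms outside the image vanish. Under *circular padding*, indices wrap around. In both cases $A$ is symmetric and substochastic. The arc-cosine kernels are

$$\kappa_0(\alpha)=1-\tfrac1\pi\arccos\alpha,\qquad\kappa_1(\alpha)=\tfrac1\pi\sqrt{1-\alpha^2}+\alpha\kappa_0(\alpha).$$

Each has nonnegative Taylor coefficients that sum to one.

**Definition 1 (ReLU-CNTK).**

1. For an image $x$, put $N_0(p)=\|x_p\|^2$ and $N_h=AN_{h-1}$. A node $(h,p)$ is *live* if $N_h(p)>0$. At live nodes, define
$$w_h(p,a)=\sqrt{\frac{N_{h-1}(p+a)}{q^2N_h(p)}},\qquad\text{so that}\quad\sum_aw_h(p,a)^2=1.$$
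Other nodes have weight zero and are ignored. The pooling weights are $\varpi_x(p)=\sqrt{N_L(p)}/P$, and $\nu(x)=\sum_p\varpi_x(p)$.

2. For images $y,z$, with primes marking the quantities of $z$, let
$$(Q_hg)(p,p')=\sum_aw_h(p,a)\,w_h'(p',a)\,g(p+a,p'+a).$$
Start from $\gamma_0(p,p')=\langle y_p,z_{p'}\rangle/(\|y_p\|\|z_{p'}\|)$ and $K_0=\lambda_0\gamma_0$, and set
$$\alpha_h=Q_h\gamma_{h-1},\quad\gamma_h=\kappa_1(\alpha_h),\quad J_h=\kappa_0(\alpha_h)\,Q_h,\quad K_h=J_hK_{h-1}+\lambda_h\gamma_h.$$

3. The kernel is $\Theta(y,z)=\sum_{p,p'}\varpi_y(p)\varpi_z(p')K_L(p,p')$. We write $\bar\Theta=\Theta/(\nu(y)\nu(z))$.

The CNTK has $\lambda_0=\lambda_L=0$ and all other $\lambda_h=1$. This is [1, Definition 2] after the substitutions $N^{(h)}=q^2N_h$, $\Gamma^{(h)}=\sqrt{N_hN_h'}\,\gamma_h$ and $\Pi^{(L)}=\sqrt{N_LN_L'}\,K_L$. The fully-connected NTK has $q=d_1=d_2=1$ and all $\lambda_h=1$. Our maps send the zero input to zero, so we assume that inputs are nonzero.

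By Cauchy–Schwarz, $Q_h1\le1$, with equality only when the two weight vectors agree. The lower bound on $\Theta$ in [1] does not account for this deficit.

## 3 Sketching the CNTK in Input Sparsity Time

### 3.1 Pixel Features

We first sketch $K_L$ at a given set of pixels. Normalizing each layer turns the noise into an almost unbiased relative perturbation of $1-\gamma_h$. Such perturbations are not amplified by the singularity of $\kappa_0$ at $1$, and they grow only by a factor $\sqrt L$ over $L$ layers.

**Algorithm 1 (pixel features).** The input is $x$, a set $\mathcal S$ of at most $n_0$ pixels live at layer $L$, and $\eta\le c$.

1. Put $\Lambda=C\log\frac{n_0Ld_3}{\eta\delta}$. Let $m$ be the least power of two with $m\ge\max\{d_3,L\Lambda^4/\eta^2\}$. Use independent Fastfood matrices $W_h,W_h',W_h''$ with $m$ rows and $2q^2m\le n<4q^2m$ columns. They are shared by all pixels and images, and shorter vectors are padded with zeros.
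2. Work only at live nodes in the receptive fields of $\mathcal S$. Set $\phi_0(p)=x_p/\|x_p\|$ and $\psi_0(p)=\lambda_0\phi_0(p)$.
3. For $h=1,\dots,L$, compute
$$\mu_h(p)=\bigoplus_aw_h(p,a)\phi_{h-1}(p+a),\qquad\tau_h(p)=\bigoplus_aw_h(p,a)\psi_{h-1}(p+a),$$
$$\phi_h=\frac{\mathrm{ReLU}(W_h\mu_h)}{\|\mathrm{ReLU}(W_h\mu_h)\|},\qquad\psi_h=\Big(\sqrt{\tfrac2m}\,\mathrm{Step}(W_h'\mu_h)\odot W_h''\tau_h\Big)\oplus\lambda_h\phi_h.$$
If the denominator vanishes, let $\phi_h$ be the first basis vector.

### 3.2 CNTK Sketch

Pooling is an average, so we estimate it from a sample of pixels. Computing all of $\varpi_x$ by its recursion would cost $PL$. We avoid this by first sampling blocks according to a cheap upper bound on their weight.

To form *$\ell$-blocks*, cut each axis into intervals with lengths in $[\ell,2\ell]$, leaving it whole if it is shorter than $\ell$, and take products. Let $B^+$ be the union of a block $B$ and its at most eight neighbors, taken cyclically under circular padding. Define

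$$\omega=A^L1,\qquad e_B=\Big(\sum_{r\in B}\omega(r)\|x_r\|^2\Big)^{1/2}. \tag{2}$$

The function $\omega$ does not depend on the input and is stored with the map.

**Algorithm 2 (CNTK sketch).** The input is $x$ and a parameter $R\in[1,L]$. Put $\beta=c\varepsilon R/L$ and $\eta=c\varepsilon\sqrt{R/L}$.

1. For $qL$-blocks, compute the nonzero values of $t_B=\sum_{B'\subseteq B^+}e_{B'}$ and their sum $t$.
2. Draw $n_1=\lceil CL\beta^{-2}\log\frac2\delta\rceil$ blocks $B_i$ with probabilities $t_B/t$. Form $\varpi^*=\frac1{n_1}\sum_i\frac t{t_{B_i}}\varpi_x\mathbf 1_{B_i}$, and let $\nu^*$ be its total mass.
3. Draw $n_0=\lceil C\beta^{-2}\log\frac2\delta\rceil$ pixels from $\varpi^*/\nu^*$ and give each draw mass $\nu^*/n_0$. Call the resulting measure $\hat\varpi_x$, or put $\hat\varpi_x=0$ if $\nu^*=0$.
4. Run Algorithm 1 on these pixels. Return the image of $\sum_p\hat\varpi_x(p)\psi_L(p)$ under the map (F2).

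The uniform random numbers behind all draws are fixed in advance as part of the map.

**Theorem 1.** *For either padding, every $L\ge2$ and every $R\in[1,L]$, Algorithm 2 defines a map $\Psi$ into dimension $O\big((L/R)^2\varepsilon^{-2}\log\frac1\delta\big)$ with the following properties.*

1. *For all images $y,z$, with probability at least $1-\delta$,*
$$|\langle\Psi(y),\Psi(z)\rangle-\Theta(y,z)|\le\varepsilon\max\{\Theta(y,z),\;R\,\nu(y)\nu(z)\}.$$
2. *The time to compute $\Psi(x)$ is*
$$O(\mathrm{nnz}(x))+\widetilde O\Big(\min\Big\{P,\frac{L^4}{R^2\varepsilon^2}\Big\}\cdot\frac{L^3}{R\,\varepsilon^2}\Big).$$

The proof is in Appendix C. Since $\bar\Theta\le L$, the choice $R=L$ gives the second row of the table.

## 4 The Dimension Needed for Relative Error

A lower bound on $\bar\Theta$ tells us how large $R$ may be if we want (1).

**Theorem 2.** *Let $L\ge3$. Assume circular padding, or zero padding with $\min\{d_1,d_2\}\ge\sqrt L$. Then (1) can be achieved for the CNTK in dimension $O\big(L^{4/3}\log^2L\cdot\varepsilon^{-2}\log\frac1\delta\big)$ and time*

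$$O(\mathrm{nnz}(x))+\widetilde O\big(\min\{PL^{8/3}\varepsilon^{-2},\,L^6\varepsilon^{-4}\}\big).$$

*Without any assumption on the sides, (1) can be achieved in dimension $O(L^2\varepsilon^{-2}\log\frac1\delta)$ and time $O(\mathrm{nnz}(x))+\widetilde O(\min\{PL^3\varepsilon^{-2},L^7\varepsilon^{-4}\})$.*

The exponent $4/3$ cannot be lowered, whatever the running time.

**Theorem 3.** *Let $q\ge3$, let $L$ be sufficiently large, and let $d_1=d_2=2L^2+1$, with either padding. Suppose a random map into $\mathbb R^{s^*}$ satisfies (1) for all pairs of images, with $\delta\le\varepsilon^4/L^3$.*

1. *If $d_3=1$ and $\varepsilon=\frac12$, then $s^*\ge cL^{4/3}/\log^{2/3}L$.*
2. *If $\varepsilon\le c$ and $d_3\ge2\lceil L^{4/3}/\varepsilon^2\rceil$, then $s^*\ge cL^{4/3}/(\varepsilon^2\log^{2/3}L)$.*

In the first case, with $\delta=1/(16L^3)$, [1, Theorem 4] would give $s^*=O(\log L)$. The proofs are in Appendices D and E.

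## 5 Sketching Independently of Depth

The images behind Theorem 3 have slowly varying brightness. Call an image *balanced* if the padding is circular and all its $q\times q$ patches have the same norm. This norm may differ between images. Images with normalized pixels are balanced, and so is every input of a fully-connected network.

For balanced images, all correlations are within $\varepsilon$ of one after $O(\varepsilon^{-1/2})$ layers. The remaining layers are then approximated together by one mixture of Gaussian kernels. The features of this mixture can be evaluated at all pixels by the FFT.

**Theorem 4.** *For the CNTK on balanced images with $L\ge3$, (1) can be achieved in dimension $O(\varepsilon^{-2}\log\frac1\delta)$ and time $P\varepsilon^{-3}\,\mathrm{polylog}\frac P{\varepsilon\delta}$. For the NTK on $\mathbb R^d$ with $L\ge2$, it can be achieved in the same dimension and time*

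$$O\big(\varepsilon^{-1}\log\tfrac1\delta\cdot\mathrm{nnz}(x)\big)+\varepsilon^{-3}\,\mathrm{polylog}\tfrac1{\varepsilon\delta}.$$

*None of these bounds depends on $L$.*

The construction and its analysis are in Appendix F.

## 6 Discussion and Conclusion

The CNTK can be sketched in input sparsity time. Its relative error dimension is about $L^{4/3}/\varepsilon^2$ in the worst case, and the dependence on depth disappears for balanced images.

**Limitations.** We do not show that the polynomial terms in our running times are optimal. Theorem 3 assumes a polynomially small failure probability, and its factor $\varepsilon^{-2}$ uses many channels. For zero-padded images with a side shorter than $\sqrt L$, we prove only the dimension $\widetilde O(L^2/\varepsilon^2)$. Drawing the map of Theorem 4, which is done once, takes time that grows with $L$. We report no experiments.

## A ReLU-CNTK: Main Properties

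**Distances.** Put $u_h=1-\gamma_h$, $v_h=1-\alpha_h$ and $f(u)=1-\kappa_1(1-u)$. Since $\kappa_1'=\kappa_0$,

$$v_h=(1-Q_h1)+Q_hu_{h-1},\qquad u_h=f(v_h),\qquad\kappa_0(\alpha_h)=f'(v_h). \tag{3}$$

On $[0,2]$, the function $f$ is increasing, concave and 1-Lipschitz, with $u/2\le f(u)\le u$. From $\sqrt{2u}\le\arccos(1-u)\le\pi\sqrt{u/2}$ we get

$$\tfrac25\sqrt u\le1-f'(u)\le\sqrt u,\qquad\tfrac14u^{3/2}\le u-f(u)\le u^{3/2}. \tag{4}$$

Hence $\frac18\le f(u)^{-1/2}-u^{-1/2}\le1$, and the iterates of $f$ satisfy

$$f^{\circ j}(u)\le64/j^2,\qquad f^{\circ j}(1)\ge(j+1)^{-2}. \tag{5}$$

**Unrolling the recursion.** We have

$$K_L=\sum_{h=0}^L\lambda_hJ_L\cdots J_{h+1}\gamma_h. \tag{6}$$

Let $s_t=J_L\cdots J_{L-t+1}1\in[0,1]$, with $s_0=1$, and let $\Xi=\sum_{t=0}^Ls_t$. Always $\gamma_1\ge0$. For $h\ge2$ it follows that $\alpha_h\ge0$, $\kappa_0(\alpha_h)\ge\frac12$ and $\gamma_h\ge\frac1\pi$. Thus, for $L\ge2$,

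$$\frac1\pi\sum_{t=1}^{L-2}s_t\le K_L\le\Xi\le3+\pi K_L. \tag{7}$$

This also holds for the NTK. There the term $h=0$ is at least $\min_\alpha\alpha\kappa_0(\alpha)\ge-\pi/16$, so the terms $h=0$ and $h=L$ together exceed $0.1$.

View these functions as kernels on pairs (image, live pixel). The operator $Q_h$ preserves positive semidefiniteness and unit diagonal, as do $\kappa_0$, $\kappa_1$ and products. So each $s_t$ is positive semidefinite with unit diagonal, and $K_L$ is positive semidefinite with diagonal at most $L+1$.

**Path laws.** Starting at $(L,p)$, descend $T$ layers, choosing the offset $a$ with probability $w_h(\cdot,a)^2$. Relative to uniform offsets, this law has density

$$\rho=N_{L-T}(\text{endpoint})/N_L(p),$$

with $\rho=0$ on paths that leave a zero-padded image. The quantity

$$\mathcal H_T:=1-Q_L\cdots Q_{L-T+1}1=\tfrac12\mathbb E\big(\sqrt\rho-\sqrt{\rho'}\big)^2$$

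is the squared Hellinger distance between the two path laws. It lies between $\frac12\mathrm{TV}^2$ and $\mathrm{TV}$, where TV is their total variation distance.

**Lemma 2 (close path laws give a large kernel).** *At any pair $(p,p')$:*

1. *If $36\le T\le L$ and $\mathcal H_T\le T^{-2}$, then $K_L\ge cT$.*
2. *If $\gamma_0\equiv1$ and $\mathcal H_L\le L^{-4}$, then $K_L\ge L-4$.*

*Proof of Lemma 2.* Let $h_0=L-T$ and $\bar u=\max u_{h_0}$. Induction with (3) gives

$$v_h\le(1-Q_h\cdots Q_{h_0+1}1)+f^{\circ(h-1-h_0)}(\bar u)\qquad(h>h_0).$$

Therefore $\bar v_h:=Q_L\cdots Q_{h+1}v_h\le\mathcal H_T+f^{\circ(h-1-h_0)}(\bar u)$. Using $\prod(1-a_i)\ge1-\sum a_i$, then (4) and Cauchy–Schwarz,

$$s_t\ge1-\mathcal H_T-\sum_{h>L-t}\sqrt{\bar v_h}\qquad(t\le T).$$

In case 1, take $1\le t\le T/36$. By (5), each $\bar v_h$ in the sum is at most $257/T^2$. So $s_t\ge1-18t/T\ge\frac12$, and (7) applies.

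In case 2, take $T=L$, so that $\bar u=0$ and $\bar v_h\le L^{-4}$. Since $u_h\le v_h$, each term of (6) with $1\le h<L$ is at least $s_{L-h}-\bar v_h\ge1-3/L$. The other terms are nonnegative. ∎

## B Sketching Preliminaries: Fastfood

We use the following case of [9, Theorem 1(i)]. If $X_1,\dots,X_m$ are jointly Gaussian, each is standard, and their joint covariance is at most $bI$, then

$$\mathbb E\prod_iF_i(X_i)\le\prod_i\big(\mathbb EF_i(X_i)^b\big)^{1/b}$$

for all nonnegative measurable $F_i$.

*Proof of Lemma 1.* Condition on the sign matrices. Let $\tilde U_l$ be the rows of $HDU$ and let $g$ be the diagonal of $G$. Row $i$ of $WU$ is $\sum_l\pm g_l\tilde U_l$, which is standard Gaussian. The same holds, independently, for $W'U'$. Hence $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le CM^2$. By Cauchy–Schwarz,

$$|\mathbb E[\Delta\mathbf 1_{\mathcal G}]|\le CMe^{-\Lambda/2}\le CM\zeta^2.$$

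By (F1), except with probability $e^{-\Lambda}/2$, all rows satisfy $n\|\tilde U_l\|^2\le b:=C\Lambda$, and likewise for $U'$. Then

$$\|WU\|_F^2\le n\sum_lg_l^2\|\tilde U_l\|^2\le b\|g\|^2,$$

so the joint covariance of the $X_i$ is at most $bI$. The variable $\tilde F=(F-\mathbb EF)/M$ is centered and has subexponential norm at most $C$. As $b/\sqrt m$ is small,

$$\mathbb Ee^{\pm\sqrt m\Delta/M}\le\big(\mathbb Ee^{\pm b\tilde F/\sqrt m}\big)^{m/b}\le e^{Cb}.$$

Markov's inequality gives the tail bound. ∎

## C CNTK Sketch: Claims and Invariants

Run Algorithm 1 on $y$ and $z$ with fixed pixel sets. For pairs of evaluated nodes in the same layer, write

$$\hat v_h=1-\langle\mu_h,\mu_h'\rangle,\quad\hat\gamma_h=1-\hat u_h=\langle\phi_h,\phi_h'\rangle,\quad\hat K_h=\langle\psi_h,\psi_h'\rangle,\quad\hat J_h=f'(\hat v_h)Q_h.$$

**Lemma 3 (invariants of Algorithm 1).** *Let $L\ge1$ and $\lambda_0,\dots,\lambda_L\in\{0,1\}$. With probability at least $1-\delta$, at all evaluated nodes and pairs,*

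$$e^{-\eta}u_h\le\hat u_h\le e^\eta u_h,\qquad\|\psi_h\|^2\le2(h+1),\qquad|\hat K_L-K_L|\le C\eta\sqrt{L\,\Xi}.$$

*Proof of Lemma 3.* There are at most $Cn_0^2L^5$ pairs, so we may discard events of probability $CLe^{-\Lambda}$ for each of them. Put $\zeta=\Lambda/\sqrt m\le\eta/(\Lambda\sqrt L)$ and $k=\pm\Lambda/\eta$. Then $k^2\zeta^2\le1/L$. If $|\xi|\le C\zeta$ on an event $\mathcal G$ and $|\mathbb E[\xi\mathbf 1_{\mathcal G}]|\le C\zeta^2$, Taylor expansion gives

$$\mathbb E[(1+\xi)^k\mathbf 1_{\mathcal G}]\le e^{C/L}. \tag{8}$$

**Step 1: one layer.** Condition on the earlier layers and fix a pair with $\hat v=\hat v_h>0$. Let $\varphi=\sqrt{2/m}\,\mathrm{ReLU}(W_h\mu_h)$, and define $\varphi'$ similarly. Write

$$\|\varphi-\varphi'\|^2=2f(\hat v)(1+\Delta_1),\qquad\|\varphi\|^2=1+\Delta_2,\qquad\|\varphi'\|^2=1+\Delta_3.$$

The $\Delta_i$ are centered by [22]. Lemma 1 applies to each with $M=4$. For $\Delta_1$ this uses that ReLU is 1-Lipschitz and that $\|\mu_h-\mu_h'\|^2=2\hat v\le4f(\hat v)$. The lemma also applies to $\Delta_2-\Delta_3$ with $M=C\sqrt{\hat v}$.

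Let $\mathcal G$ be the event that these four deviations obey the bounds of Lemma 1. On $\mathcal G$ we have $(\|\varphi\|-\|\varphi'\|)^2\le C\zeta^2f(\hat v)$, and therefore

$$\hat u_h=\frac{\|\varphi-\varphi'\|^2-(\|\varphi\|-\|\varphi'\|)^2}{2\|\varphi\|\|\varphi'\|}=f(\hat v)\Big(1+\Delta_1-\frac{\Delta_2+\Delta_3}2+O(\zeta^2)\Big).$$

Thus (8) holds conditionally for $1+\xi=\hat u_h/f(\hat v_h)$.

**Step 2: all layers.** The first identity in (3) also holds for $\hat v_h$ and $\hat u_{h-1}$. By induction, $u_h=0$ forces $\hat u_h=0$, and we read $0/0$ as $1$. Let $\mathcal E_h$ be the intersection of the events $\mathcal G$ over all pairs in layers up to $h$. Let $M_h$ be the maximum over pairs of $\mathbb E[(\hat u_h/u_h)^k\mathbf 1_{\mathcal E_h}]$.

The ratio $\hat v_h/v_h$ is a convex combination, with deterministic coefficients, of $1$ and ratios $\hat u_{h-1}/u_{h-1}$. The function $t\mapsto t^k$ is convex, so

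$$\mathbb E[(\hat v_h/v_h)^k\mathbf 1_{\mathcal E_{h-1}}]\le\max\{1,M_{h-1}\}.$$

Since $f$ is increasing and concave with $f(0)=0$, the ratio $f(\hat v_h)/f(v_h)$ lies between $1$ and $\hat v_h/v_h$. Together with Step 1, this gives

$$M_h\le e^{C/L}\big(1+\max\{1,M_{h-1}\}\big).$$

As $M_0=1$, we get $M_h\le C(h+1)$. Markov's inequality, for both signs of $k$, proves the first invariant. It follows that $\hat v_h/v_h\in[e^{-\eta},e^\eta]$ as well. From now on, condition on matrices $W_1,\dots,W_L$ for which this holds.

**Step 3: norms.** By Lemma 1 and [22], the error

$$E_h=\hat K_h-\hat J_h\hat K_{h-1}-\lambda_h\hat\gamma_h$$

is, conditionally on earlier layers, a deviation $\Delta$ with $M=2\|\tau_h\|\|\tau_h'\|$. Applying this to a node paired with itself gives

$$\frac{\|\psi_h(p)\|^2}{h+1}\le\frac1{h+1}+\frac h{h+1}(1+\xi)\sum_aw_h(p,a)^2\frac{\|\psi_{h-1}(p+a)\|^2}h,$$

where $\xi$ satisfies (8). Take $k=\Lambda/\eta$. By convexity and induction, the $k$-th moment of the left side, restricted to the good events, is at most $e^{Ch/L}$. Markov's inequality proves the second invariant.

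**Step 4: the conditional mean.** Let $\bar K=\sum_h\lambda_h\hat J_L\cdots\hat J_{h+1}\hat\gamma_h$, and define $\hat s_t$ from the $\hat J_h$. Expand each term of (6) over sequences of offsets. A sequence has weight $\prod ww'$, and these weights sum to at most one. It also carries a product $\Pi$ of factors $f'(v_i)$, which becomes $\hat\Pi$ in $\bar K$.

The factor from layer 1 is exact because $\hat v_1=v_1$. In higher layers $v_i,\hat v_i\in[0,1]$. On this interval, $g=-\log f'$ satisfies $g(v)\ge\frac25\sqrt v$ and $0\le g'(v)\le2/(\pi\sqrt v)$. Hence $0\le vg'(v)/g(v)\le2$.

We can therefore write $\Pi=be^{-X}$ and $\hat\Pi=be^{-\hat X}$, with $b\in[0,1]$ and $e^{-2\eta}X\le\hat X\le e^{2\eta}X$. For $\eta\le0.1$ this gives

$$\hat\Pi\le\sqrt\Pi,\qquad|\hat\Pi-\Pi|\le C\eta\,bXe^{-0.8X}\le C\eta\sqrt\Pi.$$

Also $|\hat\gamma_h-\gamma_h|\le C\eta$. Cauchy–Schwarz over the offset sequences yields

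$$\hat s_t^{\,2}\le s_t,\qquad|\bar K-K_L|\le C\eta\sum_t\sqrt{s_t}\le C\eta\sqrt{L\Xi}. \tag{9}$$

**Step 5: fluctuations.** We have $\hat K_L-\bar K=\sum_{h\ge1}\hat J_L\cdots\hat J_{h+1}E_h$. Replace an entry of $E_h$ by zero if $\max\{\|\tau_h\|^2,\|\tau_h'\|^2\}>2L$ or if $|E_h|>C\zeta L$. By Step 3 and Lemma 1, this changes nothing outside the discarded events.

After truncation, the $h$-th summand is bounded by $C\zeta L\hat s_{L-h}$. Its mean given the earlier layers is at most $C\zeta^2L\hat s_{L-h}$ in absolute value. By Azuma's inequality and (9), except with probability $e^{-\Lambda}$,

$$|\hat K_L-\bar K|\le C\zeta L\sqrt{\Lambda\Xi}+C\zeta^2L\sqrt{L\Xi}\le C\eta\sqrt{L\Xi}.$$

With (9), this proves the third invariant. ∎

For a block $B$, write $N_h^B=A^h(N_0\mathbf 1_B)$. Then $N_h=\sum_BN_h^B$, and symmetry of $A$ gives $\sum_pN_L^B(p)=e_B^2$.

**Lemma 4 (pixel sampling).** *Fix $x$ and vectors $\Phi(p)$ of norm at most one in a Hilbert space. With probability at least $1-\delta$, the measure $\hat\varpi_x$ has mass at most $2\nu(x)$ and*

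$$\Big\|\sum_p(\hat\varpi_x(p)-\varpi_x(p))\Phi(p)\Big\|\le\beta\nu(x).$$

*Proof of Lemma 4.* Write $\nu=\nu(x)$. For $qL$-blocks, $N_L^B$ is supported in $B^+$. Hence $e_B\le\sum_{p\in B^+}\sqrt{N_L(p)}$, and $t\le9\sum_Be_B\le81P\nu$. In the other direction, Cauchy–Schwarz gives

$$P\varpi_x(B)\le\Big(|B|\sum_{B'\subseteq B^+}e_{B'}^2\Big)^{1/2}\le2qL\,t_B.$$

One draw in step 2 therefore yields a measure with expectation $\varpi_x$ and mass at most $CL\nu$. Its squared mass has expectation at most $CL\nu^2$. Apply (F3) to the integral of $\Phi\oplus1$ against this measure. It shows that $\varpi^*$ has error at most $\beta\nu/2$ and mass $\nu^*\le2\nu$. Conditionally on $\varpi^*$, a second application of (F3) bounds the error of step 3 by $\beta\nu/2$. ∎

*Proof of Theorem 1.* Scale the images so that $\nu(y)=\nu(z)=1$, and put $M=\max\{\Theta(y,z),R\}$. Apply Lemma 4 to each image separately, with $\Phi$ a feature map of $K_L/(L+1)$. No independence between the two samples is needed. Then

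$$\tilde\Theta:=\sum_{p,p'}\hat\varpi_y(p)\hat\varpi_z(p')K_L(p,p')\quad\text{satisfies}\quad|\tilde\Theta-\Theta|\le C\beta L.$$

By (7), $\sum\hat\varpi_y\hat\varpi_z\Xi\le12+\pi\tilde\Theta\le CM$. Condition on the samples and apply Lemma 3. By Cauchy–Schwarz,

$$\Big|\sum\hat\varpi_y\hat\varpi_z\hat K_L-\tilde\Theta\Big|\le C\eta\sqrt{LM}.$$

Both pooled vectors have norm at most $C\sqrt L$, so (F2) adds an error of at most $C\beta L$. Now $\beta L=c\varepsilon R$ and $\eta\sqrt{LM}=c\varepsilon\sqrt{RM}$. The total error is at most $\varepsilon M$ for small $c$. Rescale $\delta$ by a constant for the union bound.

**Runtime analysis.** We bound the parts of Algorithm 2 in turn.

- Step 1 and an alias table for the blocks take time $O(\mathrm{nnz}(x))$, since each nonzero entry affects one $e_B$ and at most nine $t_B$.
- Computing $N_L$ on a block needs only the pixels of $B^+$. Steps 2 and 3 therefore cost $\widetilde O(n_1+L\min\{P,n_1L^2\})$.
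- Algorithm 1 visits $O(L\min\{P,n_0L^2\})$ nodes and spends $\widetilde O(m)$ on each.
- The final projection costs $\widetilde O(m+\beta^{-2})$.

Here $m=\widetilde O(L^2/(R\varepsilon^2))$, $n_0=\widetilde O(L^2/(R\varepsilon)^2)$ and $n_1=O(Ln_0)$. Each of the last three costs is within the stated bound. ∎

## D Relative Error: Lower Bounds on the Kernel

**Lemma 5.** *Let $L\ge3$. For all images, $\bar\Theta(y,z)\ge c$. With circular padding, or with $\min\{d_1,d_2\}\ge\sqrt L$, we have $\bar\Theta(y,z)\ge cL^{1/3}/\log L$.*

*Proof of Lemma 5.* Keep only $h=L-1$ and the offset $a=0$ in (6). This gives $K_L\ge w_L(p,0)w_L'(p',0)/(2\pi)$, and so

$$\Theta(y,z)\ge\frac1{2\pi q^2P^2}\sum_p\sqrt{N_{L-1}(p)}\sum_{p'}\sqrt{N_{L-1}'(p')}.$$

The first claim follows because $\sum_p\sqrt{N_L(p)}\le q\sum_p\sqrt{N_{L-1}(p)}$.

For the second claim we may take $L$ large. We may also take $q\ge3$, since for $q=1$ all $\mathcal H_T$ vanish and Lemma 2 applies. We will show that pixels carrying half of the pooling weight have nearly uniform path laws.

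**Random walk estimates.** Put $\mathcal V=\min\{d_1,\sqrt L\}\min\{d_2,\sqrt L\}$. For $L/5\le h\le L$,

$$A^h(p,r)\le C/\mathcal V,\qquad A^h1\le C\omega,\qquad\omega\ge c/L. \tag{10}$$

The first bound follows from the local limit theorem [20, Chapter 2]. The other two are trivial for circular padding, where $\omega=1$.

For zero padding, the two coordinates of the walk are independent. A one-dimensional walk at distance $r\ge1$ from the complement of an interval of length at least $\sqrt L$ survives $h$ steps with probability comparable to $\min\{1,r/\sqrt L\}$. The upper bound is the half-line estimate in [20, Section 5.1]. For the lower bound, gambler's ruin takes the walk to distance at least $\sqrt L/4$ with probability at least $c\min\{1,r/\sqrt L\}$. From there it survives $L$ steps with probability at least $c$, by the invariance principle. This proves (10).

**Blocks.** Use $\ell$-blocks with $\ell=\lceil C\sqrt{L\log L}\rceil$, and define $e_B$ by (2). Then $|B^+|\le C\mathcal V\log L$. For $\lfloor L/2\rfloor\le h\le L$, splitting $A^h$ into two halves and using (10) gives $A^h(p,r)\le C\omega(r)/\mathcal V$. Hence

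$$\|N_h^B\|_\infty\le Ce_B^2/\mathcal V,\qquad\|N_h^B\|_1\le Ce_B^2. \tag{11}$$

By Hoeffding's inequality and $\omega\ge c/L$, the mass of $N_L^B$ outside $B^+$ is at most $L^{-16}e_B^2$. Therefore

$$\sum_{p\in B^+}\sqrt{N_L(p)}\ge\frac{\sum_{p\in B^+}N_L^B(p)}{\|N_L^B\|_\infty^{1/2}}\ge c\sqrt{\mathcal V}\,e_B.$$

Summing over blocks gives

$$P\nu(x)\ge c\sqrt{\mathcal V}\sum_Be_B. \tag{12}$$

**Variance of the path density.** Let $1\le T\le L/4$. Let $V(p)$ be the standard deviation of $N_{L-T}$ at the endpoint of a uniform $T$-step walk from $p$, where the value is zero if the walk leaves a zero-padded image. Then

$$\mathbb E(\sqrt\rho-1)^2\le\mathbb E(\rho-1)^2=(V(p)/N_L(p))^2.$$

Define $V^B$ in the same way from $N^B_{L-T}$, so that $V\le\sum_BV^B$. Put $j=L-T-\lfloor L/2\rfloor\ge L/4$. The spectral theorem for $A$ and (11) give

$$\sum_pV^B(p)^2\le\|N_{L-T}^B\|_2^2-\|N_L^B\|_2^2\le\max_{|\xi|\le1}\xi^{2j}(1-\xi^{2T})\,\|N^B_{\lfloor L/2\rfloor}\|_2^2\le\frac{CTe_B^4}{L\mathcal V}.$$

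Put $\sigma=T\log^3L/L$. Hölder's inequality yields

$$\sum_{p\in B^+}\sqrt{V^B(p)}\le|B^+|^{3/4}\Big(\sum_pV^B(p)^2\Big)^{1/4}\le C\sigma^{1/4}\sqrt{\mathcal V}\,e_B.$$

Outside $B^+$ we have $V^B(p)^2\le\|N^B_{L-T}\|_\infty N_L^B(p)\le CL^{-16}e_B^4$. At most $CL^2$ of these values are nonzero, so they add only $CL^{-2}e_B$ to the sum. Summing over $B$ and using (12),

$$\sum_p\varpi_x(p)\sqrt{V(p)/N_L(p)}\le C\sigma^{1/4}\nu(x).$$

By Markov's inequality, the pixels with $(V/N_L)^2\le C\sigma$ carry at least half of $\varpi_x$. For such a pixel of $y$ and such a pixel of $z$, the triangle inequality gives $\mathcal H_T\le C\sigma$. Choose $T=\lfloor cL^{1/3}/\log L\rfloor$, so that $C\sigma\le T^{-2}$. Lemma 2 gives $K_L\ge cT$ on these pairs, and $K_L\ge0$ on all others. ∎

*Proof of Theorem 2.* Apply Theorem 1 with accuracy $c\varepsilon$. Take $R=\max\{1,L^{1/3}/\log L\}$ for the first statement and $R=1$ for the second. In both cases Lemma 5 gives $R\,\nu(y)\nu(z)\le C\,\Theta(y,z)$. ∎

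## E Lower Bound on the Dimension

Index the pixels by $\{-L^2,\dots,L^2\}^2$ and put $b=(L\log L)^{-1/2}$. For $\theta\in[-b,b]^2$, let $x_\theta$ be the image with

$$N_0(p)=\exp\big(\langle\theta,p\rangle-2b\|p\|_1\big)$$

whose pixels are positive multiples of one unit vector, its *color*. All images have the same color unless stated otherwise. Let $S_h$ denote the sum of $h$ uniform offsets.

Call $p$ *interior* if $\|p\|_\infty\le L^2/2$. The receptive field of an interior pixel avoids the boundary, so the padding does not affect it. The function $\log N_0$ is $3b$-Lipschitz for $\|\cdot\|_1$, and $b\sqrt L\le1$. Hence $N_L(p)=\mathbb EN_0(p+S_L)$ is comparable to $N_0(p)$ at interior pixels. Elsewhere $N_L(p)\le e^{-bL^2/4}$. It follows that $P\nu(x_\theta)$ is comparable to $b^{-2}$, and

$$\frac{\varpi_{x_\theta}(p)}{\nu(x_\theta)}\le Cb^2e^{-b\|p\|_1/2}\quad\text{for interior }p. \tag{13}$$

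The other pixels carry at most a fraction $L^{-2}$ of the weight.

**Lemma 6 (large diagonal).** *If $x_\theta^\perp$ is $x_\theta$ with an orthogonal color, then $\bar\Theta(x_\theta,x_\theta)-\bar\Theta(x_\theta,x_\theta^\perp)\ge cL$.*

*Proof of Lemma 6.* Let $I=[C_0/b,\,2C_0/b]^2$ for a large constant $C_0$. This square carries a constant fraction of the pooling weight. For $p\in I$,

$$N_0(p+S_L)/N_0(p)=\exp\langle\theta-(2b,2b),S_L\rangle$$

unless $\|S_L\|_\infty>C_0\sqrt{L\log L}$. The right side does not depend on $p$, and both sides lie between $e^{-3b\|S_L\|_1}$ and $e^{3b\|S_L\|_1}$. By Hoeffding's inequality and Cauchy–Schwarz, the two sides differ by at most $L^{-5}$ in expected absolute value. Both have mean at least $c$. The path laws of any $p,p'\in I$ are thus within $L^{-4}$ in total variation, and Lemma 2 gives $K_L(p,p')\ge L-4$.

With orthogonal colors, $\gamma_0\equiv0$. Then (5) gives $v_h\ge f^{\circ(h-1)}(1)\ge L^{-2}$. By (4), at every pair,

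$$K_L\le\sum_{t=1}^{L-1}e^{-2t/(5L)}\le0.83L.$$

Finally, the recursion is monotone in $\gamma_0\ge0$. So at no pair does the value for orthogonal colors exceed the value for equal colors. Pooling the differences proves the lemma. ∎

**Lemma 7 (small off-diagonal).** *For $\theta$ uniform in $[-b,b]^2$ and every image $z$,*

$$\mathbb E_\theta\,\bar\Theta(x_\theta,z)^2\le C(L\log L)^{2/3}.$$

*Proof of Lemma 7.* We first compare $x_\theta$ and $x_{\theta'}$ at the same interior pixel $p$.

**The step laws differ.** Consider a node $(h,r)$ in the receptive field of $p$, with $h\ge1$. Its path law down to layer $0$ has density proportional to $\exp(\langle\theta,S_h\rangle-2b\|r+S_h\|_1)$. Under this law the two coordinates are independent and the steps are exchangeable. So coordinate $i$ of the first step has mean $\mathbb E_\theta S_{h,i}/h$. This mean depends only on $\theta_i$, and its derivative is $\mathrm{Var}_\theta(S_{h,i})/h$.

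The density of coordinate $i$ is at least $c$ on $\{|S_{h,i}|\le C\sqrt h\}$. The uniform walk gives probability at least $c$ to each of the events $\pm S_{h,i}\in[c\sqrt h,C\sqrt h]$. Hence the variance is at least $ch$.

The first-step means for $\theta$ and $\theta'$ therefore differ by at least $c\|\theta-\theta'\|$. Since steps are bounded, the total variation distance is also at least $c\|\theta-\theta'\|$. Consequently

$$1-(Q_h1)(r,r)\ge\sigma:=c\|\theta-\theta'\|^2.$$

**Decay of $s_t$.** Put $u_*=\frac12(\sigma/4)^{2/3}$, which is at least $\sigma/2$ for large $L$. Suppose $u_{h-1}\ge u$ on these diagonal pairs, where $u\le u_*$. Then

$$v_h\ge1-(1-\sigma)(1-u)\ge u+\sigma/2,$$

and (4) gives $u_h\ge u+\sigma/2-(2u_*)^{3/2}=u+\sigma/4$. By induction, $v_h\ge u_h\ge\min\{h\sigma/4,u_*\}$.

If $\sigma\ge L^{-3}$, this is at least $c\sigma^{2/3}$ for $h\ge L/2$, and (4) gives $s_t\le e^{-ct\sigma^{1/3}}$. If $\sigma<L^{-3}$, then $t\sigma^{1/3}\le1$. In both cases

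$$s_t(p,p)\le C\exp\big(-ct\|\theta-\theta'\|^{2/3}\big).$$

For $t\ge1$, the average of the right side over $\theta'$ is at most $C/(b^2t^3)$, for every $\theta$.

**Arbitrary pairs.** Let $\chi_t(x,p)$ be a unit feature vector for the kernel $s_t$. The Gram operator of the family $\theta\mapsto\chi_t(x_\theta,p)$ acts on $L^2$ of the uniform measure. By the Schur test, its norm is at most $C/(b^2t^3)$. Equivalently,

$$\mathbb E_\theta\langle\chi_t(x_\theta,p),\chi\rangle^2\le C/(b^2t^3)\quad\text{for every unit vector }\chi.$$

Take $\chi=\chi_t(z,p')$ and sum over $t$. By (7), the kernel between $x_\theta$ and $z$ satisfies

$$\big(\mathbb E_\theta K_L(p,p')^2\big)^{1/2}\le1+\sum_{t\ge1}\min\{1,\,Cb^{-1}t^{-3/2}\}\le Cb^{-2/3}.$$

The upper bound in (13) does not depend on $\theta$ and sums to at most $C$. Minkowski's inequality now gives $(\mathbb E_\theta\bar\Theta^2)^{1/2}\le Cb^{-2/3}+L\cdot L^{-2}$. ∎

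*Proof of Theorem 3.* Let $n=\lceil L^{4/3}/\varepsilon^2\rceil$. By Lemma 7, we can choose $\theta_1,\dots,\theta_n$ so that the numbers $k_{ij}=\bar\Theta(x_{\theta_i},x_{\theta_j})$ satisfy

$$\sum_{i\ne j}k_{ij}^2\le Cn^2(L\log L)^{2/3}.$$

We use at most $2n$ images, and $4n^2\delta<1$. Fix an outcome of $\Psi$ for which the error bound in (1) holds on all their pairs.

In case 1, put $g_i=\Psi(x_{\theta_i})/\nu(x_{\theta_i})$. In case 2, take two copies $x_i^\pm$ of each $x_{\theta_i}$, with $2n$ mutually orthogonal colors, and put

$$g_i=\big(\Psi(x_i^+)-\Psi(x_i^-)\big)/\nu(x_{\theta_i}).$$

For $i\ne j$, the four values $\bar\Theta(x_i^\pm,x_j^\pm)$ are equal, and by monotonicity they are at most $k_{ij}$. They cancel in $\langle g_i,g_j\rangle$, leaving only the approximation errors.

In both cases, $|\langle g_i,g_j\rangle|\le4\varepsilon k_{ij}$ for $i\ne j$. Lemma 6 and $\bar\Theta\le L$ give $cL\le\|g_i\|^2\le CL$. The Gram matrix $\Gamma$ of the $g_i$ therefore satisfies

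$$s^*\ge\mathrm{rank}\,\Gamma\ge\frac{(\mathrm{tr}\,\Gamma)^2}{\|\Gamma\|_F^2}\ge\frac{c\,n^2L^2}{nL^2+\varepsilon^2n^2(L\log L)^{2/3}}\ge\frac{cL^{4/3}}{\varepsilon^2\log^{2/3}L}.\qquad∎$$

## F Depth-Independent Sketch: Algorithm and Analysis

*Proof of Theorem 4.* For balanced images, $\varpi_x$ is uniform and $w_h\equiv1/q$ for $h\ge2$. Thus $\mathcal H_{L-1}=0$, and Lemma 2 gives $K_L\ge cL$ for $L\ge37$. For smaller $L$, the same bound follows from (7), from $s_1\ge\frac12$, and from the remark after (7). It is therefore enough to approximate $\bar\Theta/L$ with additive error $C\varepsilon$ and failure probability $C\delta$. We may assume $\varepsilon\le c$.

**The first layers.** Let $j=\lceil8/\sqrt\varepsilon\rceil+1$. If $L\le j$, run Algorithm 1 on all pixels with $\eta=\varepsilon$, pool, and apply (F2). Lemma 3 gives the claim.

Otherwise, run Algorithm 1 with depth $j$ on all pixels, with $\eta=\varepsilon$. Here $\Lambda=O(\log\frac P{\varepsilon\delta})$. Since $Q_h1=1$ for $h\ge2$, (5) gives $u_j\le\varepsilon$. Lemma 3 then yields

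$$\hat u_j=(1\pm C\varepsilon)\log(1/\gamma_j),\qquad|\hat K_j-K_j|\le C\varepsilon j,\qquad\|\psi_j\|^2\le Cj. \tag{14}$$

Rotate the vectors $\phi_j\in\mathbb R^m$ and $\psi_j\in\mathbb R^{2m}$ by independent transforms $HD$, obtaining $\tilde\phi$ and $\tilde\psi$. By (F1), with probability at least $1-\delta$, every $\tilde\psi$ and every difference of two $\tilde\phi$ satisfies

$$\|\cdot\|_\infty^2\le C\Lambda\|\cdot\|^2/m. \tag{15}$$

Condition on (14) and (15) for the pairs $(y,z)$, $(y,y)$ and $(z,z)$.

**The remaining layers.** For a function $Z$ from the pixel torus to the nonnegative integers, put

$$\Gamma_Z(p,p')=\prod_r\gamma_j(p+r,p'+r)^{Z(r)}.$$

Above layer $j$, each $Q_h$ is a fixed average of shifts. By induction, $\gamma_h$ and $\kappa_0(\alpha_h)$ are convex combinations of the $\Gamma_Z$ for $h>j$. Their coefficients do not depend on $y,z,p,p'$. Unrolling the recursion down to layer $j$ gives

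$$K_L(p,p')=\sum_Z\Big(a_Z+\sum_rb_{Z,r}K_j(p+r,p'+r)\Big)\Gamma_Z(p,p'), \tag{16}$$

with nonnegative coefficients satisfying $\sum_Za_Z\le L-j$ and $\sum_{Z,r}b_{Z,r}=1$.

**One feature.** Independently of the input, make one of the following choices.

- With probability $a_Z/L$, select $Z$ and put $\iota\equiv1$.
- With probability $jb_{Z,r}/L$, select $Z$ and put $\iota(p)=\sqrt{2m/j}\,\tilde\psi(p+r)_{i_0}$, where $i_0$ is a uniform coordinate.
- With the remaining probability, put $Z=0$ and $\iota\equiv0$.

Let $k=\lceil\Lambda/\varepsilon\rceil$. Draw independent uniform coordinates $i_1,\dots,i_k\in[m]$ and independent standard Gaussians $g_{r,l}$. Define

$$F(x)=\frac1P\sum_p\iota(p)\exp\Big(\mathrm i\sum_{l=1}^k\sum_r\sqrt{\frac{mZ(r)}k}\;g_{r,l}\,\tilde\phi(p+r)_{i_l}\Big).$$

By (14) and (15), $|F|^2\le C\Lambda$ on $y$ and $z$.

**Bias.** Fix $p,p'$ and $Z$. Averaging over the Gaussians turns the product of the two phase factors in $F(y)\overline{F(z)}$ into $e^{-\hat X}$, where

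$$\hat X=\frac1k\sum_{l=1}^k\frac m2\sum_rZ(r)\big(\tilde\phi(p+r)-\tilde\phi'(p'+r)\big)_{i_l}^2.$$

This is an average of $k$ independent variables with mean $X=\sum_rZ(r)\hat u_j(p+r,p'+r)$. By (15), each of them lies in $[0,C\Lambda X]$. Hence $\mathrm{Var}\,\hat X\le C\Lambda X^2/k$.

If $X=0$, then $\hat X=0$. Otherwise, for all $\xi\ge0$,

$$0\le e^{-\xi}-e^{-X}+e^{-X}(\xi-X)\le C(\xi-X)^2/X^2.$$

For $\xi\ge X/2$ this is Taylor's theorem, and for $\xi<X/2$ the middle expression is at most one. It follows that $|\mathbb Ee^{-\hat X}-e^{-X}|\le C\Lambda/k\le C\varepsilon$.

By (14), $X=(1\pm C\varepsilon)\log(1/\Gamma_Z)$, so $|e^{-X}-\Gamma_Z|\le C\varepsilon$. Both estimates hold however large $Z$ is. For the second kind of choice, averaging over $i_0$ gives

$$\mathbb E\,\iota(p)\iota'(p')=\hat K_j(p+r,p'+r)/j=K_j(p+r,p'+r)/j\pm C\varepsilon,$$

and this quantity is bounded by $C$. Comparing with (16),

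$$\mathbb E\,F(y)\overline{F(z)}=\bar\Theta(y,z)/L\pm C\varepsilon.$$

**The sketch.** Concatenate the real and imaginary parts of $n_2=\lceil\Lambda^3/\varepsilon^2\rceil$ independent features and divide by $\sqrt{n_2}$. By Hoeffding's inequality, with probability at least $1-\delta$, the inner products for all three image pairs are within $C\varepsilon$ of $\bar\Theta/L$. In particular, both vectors have norm at most $C$. Apply (F2) with $\beta=\varepsilon$ and multiply by $\sqrt L\,\nu(x)$.

**Runtime analysis.** The first $j$ layers cost $O(Pjm\log m)$, where $m=O(j\Lambda^4/\varepsilon^2)$. For one feature, the phases at all pixels are a sum of $k$ cyclic convolutions with stored filters. They cost $O(kP\log(2P))$. Since $j^2=O(1/\varepsilon)$ and $n_2k=O(\Lambda^4/\varepsilon^3)$, the total is $P\varepsilon^{-3}\,\mathrm{polylog}\frac P{\varepsilon\delta}$.

**The NTK.** The argument above applies with $P=q=1$. Its time bound remains valid for $d_3=O(\varepsilon^{-2}\log\frac1\delta)$. The sparse JL transform [19] reaches this dimension in time $O(\varepsilon^{-1}\log\frac1\delta\cdot\mathrm{nnz}(x))$. With probability at least $1-\delta$, it preserves all norms in $\mathrm{span}\{y,z\}$ up to a factor $1\pm\varepsilon$. Apply it first, and rescale each input to its original norm.

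Such a map changes angles in that plane by a factor $1\pm C\varepsilon$. Applying this to $(y,z)$ and $(y,-z)$ shows that the angle $\vartheta$ between $y$ and $z$ moves by at most $C\varepsilon\min\{\vartheta,\pi-\vartheta\}$. For every integer $n\ge1$,

$$\Big|\frac d{d\vartheta}\cos^n\vartheta\Big|\sin\vartheta\le2n|\cos\vartheta|^{n-1}(1-|\cos\vartheta|)\le2.$$

The function $K_L$ is a power series in $\cos\vartheta$ with nonnegative coefficients summing to $L+1$. It therefore changes by at most $C\varepsilon L$. Rescaling $\varepsilon$ and $\delta$ by constants completes the proof. ∎
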